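# Bayesian Quickest Detection of Propagating Spatial Events with Steered Sensors in Large Networks: A Cube-Root Law with Iterated-Logarithm Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile sensors can travel toward a suspected event, but their speed is limited and the origin of the event is unknown. We determine the value of such steering in Bayesian quickest detection of a radially propagating event. The network is planar and periodic, contains both fixed and mobile sensors, and grows as the false alarm bound $\alpha$ vanishes. The observations are conditionally independent and Gaussian, and the path-loss exponent is zero or larger than $1/2$. Let $b=\log(M/\alpha\rho)$, where $M$ is the number of possible origins and $\rho$ is the event rate. Suppose that the sensors must keep a bounded mean distance from their posts when there is no event. Under mild growth conditions, we prove that the minimum average detection delay (ADD) over all motion policies and stopping rules has the asymptotic expansion

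$$\kappa^{-1/3}\Big[b^{1/3}+q\big(\tfrac23\log b\big)^{1/3}+q^2\big(\tfrac23\log(\tfrac23\log b)\big)^{1/3}+\cdots\Big]$$

to any fixed number of terms, with explicit constants $\kappa$ and $q$. One simple steering rule attains every term. For fixed $\rho$, the first two terms remain optimal when the distance constraint is removed. For path-loss exponents above one, which include free space, every motion planned without feedback has an ADD of order at least $\log(1/\alpha)$, whatever its speed.

## I. Introduction

Many events of interest start at a point and spread. Examples are a radio emission, a pollutant release and an outbreak. A sensor network that monitors such events should raise an alarm quickly and should rarely raise a false one. This is a quickest detection problem [1]–[3] in which the change reaches different sensors at different times and with different strengths.

Raghavan and Veeravalli [4] studied a change that travels along a sensor array. Halme, Nitzan and Koivunen [5] introduced the geometric model used here, with an unknown origin, a random radial front, path loss and possibly mobile sensors. They proposed the radial propagation (RP) procedure, which thresholds the posterior probability of a change. For a front of constant speed, they gave conditions under which it is first-order optimal, with an ADD proportional to $\log(1/\alpha)$. The sensor trajectories in [5] are not chosen by the detector. This leaves open how mobile sensors should move, and how much can be gained by moving them well.

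Choosing observations by feedback goes back to Chernoff [6]. Quickest detection with controlled sensing is treated in [7]–[9] and surveyed in [10]. Travel times and switching costs are considered in [11]–[13], and heuristic source seeking in [14]. In these change detection models, the information available per slot is bounded, so the delay is at least of order the logarithm of the inverse false alarm rate. Shorter delays are known when the signal itself grows without limit. General non-stationary changes are studied in [15]. Sridhar and Poor [16] show that locating an unattenuated cascade among $n$ candidates on a static planar lattice takes time of order $(\log n)^{1/3}$. The sensors in those works do not move. Detection by randomly moving noiseless sensors is analyzed in [17].

In this paper, we let the fusion center (FC) steer the sensors of a large network. Two effects then interact. Sensors that converge on the source make the information rate grow quadratically in time, even under path loss. However, a distant sensor cannot tell which way to go until the nearby sensors have gathered some evidence. Gathering that evidence is a smaller copy of the original problem. We show that this recursion determines the optimal delay. To our knowledge, neither the resulting leading term nor the expansion has appeared before.

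The contributions of this paper are as follows. They concern the Gaussian model of Section II, with fixed and mobile sensors, in the large-network regime (5).

- We add to the RP procedure a steering rule that does not depend on $\alpha$ or $\rho$. Each sensor follows the candidate origin with the largest likelihood statistic, discounted by roughly the squared distance.
- Under a bound on the mean displacement in the absence of an event, we find the asymptotic expansion of the minimum ADD to every order in iterated logarithms. The lower bound covers all feedback policies, and the steered RP procedure attains it.
- Without the displacement bound, we show that the first two terms are unchanged for fixed $\rho$. For general $\rho$, the leading term can decrease by at most one quarter.
- For path-loss exponents above one, we show that motion without feedback has an ADD of order at least $\log(1/\alpha)$. In a network of size polynomial in $1/\alpha$ and with fixed $\rho$, feedback at any positive speed therefore reduces the delay to the cube root of this order.

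Section II formulates the problem and Section III describes the procedure. Section IV contains the optimality results, and Section V concludes. The longer proofs are in the appendices.

### Notation

The constants $c,C>0$ may change from line to line. They, and the constants in $O(\cdot)$, may depend on the fixed model parameters, on the design parameters $\Delta$ and $B$, and on the order $J$ of the expansion. They do not depend on $\alpha$, $\rho$ or $N$, except where $\rho$ is declared fixed. A nonnegative random variable is *tame* if each of its moments is bounded by such a constant. The symbol $\Gamma$ denotes a tame variable that may change from line to line. We write $x^+=\max(x,0)$.

## II. Model and Problem Formulation

The domain is a flat torus of side $N$, which avoids boundary effects. It contains three nonempty finite sets:

- the possible origins $\mathcal O$, with $|\mathcal O|=M$;
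- the fixed sensors $\mathcal F$, of density $\mu>0$;
- the posts $\mathcal M$ of the mobile sensors, of density $\lambda>0$.

Each set repeats a fixed pattern with period $p$ in both coordinates, and $N$ is a multiple of $p$. A disk of radius $r\le N/2$ thus contains $\pi\lambda r^2+O(1+r)$ posts, and the upper estimate holds for every $r$. The same is true of the other two sets, with their densities.

The event is that of [5]. Its onset $t$ has distribution $\mathbb P(t=k)=\rho(1-\rho)^k$, $k\ge0$, and its origin $O$ is uniform on $\mathcal O$. At slot $n\ge t$ its *age* is $s=n-t+1$ and its radius is $R_s$. Here $R_1=1$, and the increments of $R$ are independent Bernoulli variables with mean $v\in(0,1]$. The variables $t$, $O$ and $R$ are independent.

Every sensor takes one observation per slot. Given the event, the past and the current sensor locations, the observations are independent. A sensor at distance $r<R_s$ from $O$ observes $\mathcal N(0,1+a(r))$, where

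$$a(r)=\frac{\phi}{\max(r,1)^{\theta}},\qquad \phi>0,\qquad \theta=0\ \text{ or }\ \theta>\tfrac12. \tag{1}$$

All other observations are $\mathcal N(0,1)$. The case $\theta=0$ is an unattenuated event, and $\theta=2$ is free space. We write $\mathbb P_{y,k}$ for the law given $O=y$ and $t=k$, and $\mathbb P_\infty$ for the law without an event.

The mobile sensor with post $x$ is at $A_x(n)$ in slot $n$. It starts at $A_x(0)=x$ and travels at most a distance $u>0$ per slot. A *motion policy* chooses all the $A_x(n+1)$ from the observations through slot $n$ and an independent random seed. A *procedure* is a motion policy together with a stopping time $T$. The policy is defined for all $n$, regardless of $T$. The criteria are the ADD and the probability of false alarm (PFA),

$$\mathrm{ADD}=\mathbb E(T-t)^+,\qquad \mathrm{PFA}=\mathbb P(T<t). \tag{2}$$

Let $\mathrm{ADD}^*$ be the infimum of the ADD over procedures with $\mathrm{PFA}\le\alpha$. Let $\mathrm{ADD}^*_\Delta$ be the infimum over those that also satisfy the *station-keeping* constraint

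$$\sup_n\ \frac1{|\mathcal M|}\sum_{x\in\mathcal M}\mathbb E_\infty|A_x(n)-x|\le\Delta. \tag{3}$$

This constraint permits long excursions on suspicion, provided that they are rare when nothing has happened.

The evidence needed for an alarm is measured by

$$b=\log\frac{M}{\alpha\rho}. \tag{4}$$

We let $\alpha\to0$, and allow $N$ and $\rho$ to vary subject to

$$\rho\le\tfrac12,\qquad \sqrt b\le N,\qquad \sqrt b\le\log(1/\alpha). \tag{5}$$

For example, $N$ may be anywhere between $\log(1/\alpha)$ and a fixed power of $1/\alpha$, and $\rho$ may be fixed or a power of $\alpha$. Some growth of $N$ is necessary for our results, since a fixed network collects only bounded information per slot.

## III. The Steered RP Procedure

Let $L_{y,k}(n)$ be the likelihood ratio of $\mathbb P_{y,k}$ to $\mathbb P_\infty$ for the data through slot $n$. It is an average over the front. Because the locations are functions of past data, the motion policy contributes no factor to it. For each origin, the FC computes the Shiryaev–Roberts statistic

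$$\Lambda_y(n)=\sum_{k=0}^nL_{y,k}(n).$$

This can be done by a forward recursion over the radius, as in [5]. The *pull* of origin $y$ on the sensor with post $x$ is

$$\frac{\Lambda_y(n)}{w(|x-y|)},\qquad w(d)=(1+d)^2e^{\sqrt{\log(1+d)}}. \tag{6}$$

The weight $w$ is increasing and satisfies $w(d+d')\le w(d)w(d')$. It grows just fast enough for $\sum_y1/w(|x-y|)$ to be bounded uniformly in $N$.

Fix a threshold $B$. The procedure has three parts.

1. **Target.** After each slot, a sensor takes as its target the origin with the largest pull, if that pull exceeds $B$. Ties are broken in a fixed order. Otherwise its target is its post.
2. **Motion.** A sensor travels only on *spokes*, which are shortest segments from its post to the origins. It changes spokes only at its post. In each slot it advances by $u$ along this route toward its target, stopping if it arrives.
3. **Alarm.** As in [5], $T=\inf\{n:\mathbb P(t>n\mid\text{data through }n)\le\alpha\}$.

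**Proposition 1.** *The steered RP procedure has $\mathrm{PFA}\le\alpha$. For every $\Delta>0$, it satisfies (3) once $B$ exceeds a constant that does not depend on $\alpha$, $\rho$ or $N$.*

*Proof.* The PFA is the expected posterior probability of no change at time $T$, which is at most $\alpha$. Under $\mathbb P_\infty$, the displacement of sensor $x$ is at most the variable $U_x(n)$ of Lemma 10 in Appendix C. That lemma shows that its mean tends to zero uniformly as $B\to\infty$. ∎

## IV. Optimal Detection Delay

### A. The asymptotic expansion

The Kullback–Leibler information of one exposed observation at distance $r$ is

$$D(r)=\tfrac12\big[a(r)-\log(1+a(r))\big].$$

Put $D=D(0)$ and define

$$
\begin{aligned}
\theta>\tfrac12:&\quad \kappa=\tfrac{\pi}{3}D\lambda u^2, && q=1,\\
\theta=0:&\quad \kappa=\tfrac{\pi}{3}D\big[\lambda(u+v)^2+\mu v^2\big], && q=\frac{\lambda u(u+v)}{\lambda(u+v)^2+\mu v^2}.
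\end{aligned}\tag{7}
$$

Finally, let

$$\tau(h)=(h/\kappa)^{1/3},\qquad \ell(h)=\tfrac23\log h,\qquad b_0=b,\qquad b_{j+1}=\ell(b_j).$$

**Theorem 2.** *Consider the model of Section II in the regime (5). For every fixed $\Delta>0$ and every fixed integer $J\ge0$,*

$$\mathrm{ADD}^*_\Delta=\sum_{j=0}^{J}q^j\,\tau(b_j)+O\big(b_{J+1}^{1/3}\big). \tag{8}$$

*The steered RP procedure attains (8) for all $J$, with one sufficiently large constant $B$.*

Under path loss, the leading term depends on neither the exponent $\theta$ nor the front speed $v$. Without path loss, the sensor speed adds to the front speed.

**Remark.** The form of (8) can be understood as follows. If all mobile sensors start toward the source at age $m$, the network has information about $\kappa(s-qm)^3$ at age $s$. It therefore reaches $h$ at age about $\tau(h)+qm$. Most of the contributing sensors start at a distance of order $h^{1/3}$, and have about $h^{2/3}$ candidate origins equally close. They can pick out the true one once its log-likelihood ratio reaches $\log h^{2/3}=\ell(h)$, and no earlier. So $m$ is the time needed to reach $\ell(h)$. The lemmas below make this precise.

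### B. Proof of the expansion

Let $g_i(r)=D(r)\mathbf 1\{r<R_i\}$. The information collected by age $s$ is

$$K(s)=\sum_{i=1}^s\ \sum_{\text{sensors}}g_i(\text{distance to }O\text{ at age }i).$$

Given $(t,O,R)$, it is determined by the seed and the data before age $s$. Put $L(s)=L_{O,t}(t+s-1)$ and define

$$\nu(h)=\min\{s:K(s)\ge h\},\qquad \sigma(h)=\min\{s:\log L(s)\ge h\}.$$

Let $L^R(s)$ be the likelihood ratio when the front is also specified. Every possible front of length $s$ has probability at least $e^{-Cs}$, so

$$\log L(s)\ge\log L^R(s)-Cs. \tag{9}$$

An exposed observation adds $\frac12a(r)(W^2-1)$ to $\log L^R-K$, where $W$ is standard normal. Also $a(r)^2\le CD(r)$. Hence, given $(t,O,R)$ and for $|\beta|\le c$, the process $\exp\{\beta(\log L^R-K)-C\beta^2K\}$ is a supermartingale. We apply its maximal inequality with $\beta=ch^{-1/3}$ and with $\beta=-1/\tau(h)$. For large $h$ and every motion policy, this gives

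$$\mathbb P\big(\exists s:\ K(s)\le h,\ \log L^R(s)>h+h^{2/3}\big)\le e^{-ch^{1/3}}, \tag{10}$$

$$\log L^R(s)\ge\Big(1-\frac{C}{\tau(h)}\Big)K(s)-\tau(h)\Gamma\qquad\text{for all }s. \tag{11}$$

Both hold conditionally on $(t,O,R)$, the seed and the data before $t$.

A sensor that is at distance $d$ at age $m$, and then heads straight for $O$, collects information

$$\psi_{s,m}(d)=\sum_{m<i\le s}g_i\big((d-u(i-m))^+\big)$$

between ages $m+1$ and $s$. No other motion collects more. The function $\psi_{s,m}$ is nonincreasing, vanishes for $d\ge(1+u)s$, and satisfies

$$|\psi_{s,m}(d)-\psi_{s,m}(d')|\le C(1+|d-d'|). \tag{12}$$

For $\theta=0$, this holds because $\psi_{s,m}(d)/D$ counts the numbers $R_i+u(i-m)$ that exceed $d$, and these are at least $u$ apart. For $\theta>1/2$, the terms with $u(i-m)\ge d$ equal $D$, and the others sum to at most $\sum_{k\ge0}D(uk)<\infty$. Our benchmark is

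$$\Phi(s,m)=\sum_{x\in\mathcal F}\sum_{i\le s}g_i(|x-O|)+\sum_{x\in\mathcal M}\psi_{s,m}(|x-O|).$$

From now on, $h\le b$ is large and $s_0=\tau(h)$. Define

$$\xi=1+s_0^{-1/2}\max_{i\le2s_0}|R_i-vi|.$$

This variable is tame by the maximal form of Hoeffding's inequality.

**Lemma 3.** *There is a function $\zeta$ of the front, with $\mathbb E\zeta=O(1)$ and $|\zeta|\le C\xi\sqrt{s_0}$, that has the following property. Let $\xi\le s_0^{1/8}$, $1\le m\le s_0^{1/4}$ and $s\le2s_0$. Put $\omega=s-s_0-\zeta-qm$. Then*

$$\Phi(s,m)=h+S\omega+O(\xi^2s_0^2),$$

*where $cs_0^2\le S\le Cs_0^2$. If $|\omega|\le\sqrt{s_0}$, one may take $S=3\kappa s_0^2$.*

*Proof.* See Appendix A. ∎

Call an integer $m$ *admissible for $h$* if it is a function of the front and $1\le m\le C\log h$. For such an $m$, let $m^{\uparrow}$ be $\lfloor s_0+\zeta+qm\rfloor$, truncated to the integers in $[1,2s_0]$. The truncation is inactive when $\xi\le s_0^{1/8}$, and the opposite event has probability smaller than any power of $1/s_0$. Hence

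$$\mathbb Em^{\uparrow}=\tau(h)+q\,\mathbb Em+O(1). \tag{13}$$

Put $\bar s=\lfloor2\tau(b)\rfloor$.

**Lemma 4.** *Every procedure with $\mathrm{PFA}\le\alpha$ satisfies*

$$\mathrm{ADD}\ge\mathbb E\min\{\nu(b-2b^{2/3}),\bar s\}-O(1).$$

**Lemma 5.** *Let $h'=\ell(h)-2\ell(h)^{2/3}$, and let $m$ be admissible for $h$. Every motion policy that satisfies (3) has*

$$\mathbb E\big(m^{\uparrow}-\nu(h)\big)^+\le C\Big[1+\mathbb E\big(m-\nu(h')\big)^+\Big].$$

*If $m=1$, it suffices that the mean displacement in slot $t$ is at most $\Delta$.*

*Proofs.* See Appendix B. ∎

**Lemma 6.** *Let $B$ be a sufficiently large constant. Under the steered RP policy:*

*(i) $(\sigma(h)-Ch)^+$ is tame for a suitable $C$.*

*(ii) Let $h'=\ell(h)+\ell(h)^{2/3}$, and let $m$ be admissible for $h$. If $(\sigma(h')-m)^+$ is tame, then so is $(\sigma(h)-m^{\uparrow})^+$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* For the lower bound, set

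$$h_0=b-2b^{2/3},\qquad h_{j+1}=\ell(h_j)-2\ell(h_j)^{2/3}.$$

Then $h_j=b_j+O(b_j^{2/3})$, so $\tau(h_j)=\tau(b_j)+O(1)$. Start from $m_{J+1}=1$, and let $m_j=m_{j+1}^{\uparrow}$, formed at level $h_j$. Each $m_{j+1}$ is admissible for $h_j$. Since $\nu\ge1$, repeated use of Lemma 5 gives $\mathbb E(m_0-\nu(h_0))^+=O(1)$. As $m_0\le\bar s$, Lemma 4 and (13) yield

$$\mathrm{ADD}\ge\mathbb Em_0-O(1)=\sum_{j=0}^Jq^j\tau(b_j)-O(1).$$

For the upper bound, set $h_0=b$ and $h_{j+1}=\ell(h_j)+\ell(h_j)^{2/3}$. Again $\tau(h_j)=\tau(b_j)+O(1)$. Start from $m_{J+2}=\lceil Ch_{J+2}\rceil$ and define the $m_j$ in the same way. By Lemma 6, $(\sigma(b)-m_0)^+$ is tame. The posterior odds of a change at age $s$ are at least $\rho L(s)/M$, so $T-t<\sigma(b)$. Therefore

$$\mathrm{ADD}\le\mathbb Em_0+O(1)=\sum_{j=0}^{J+1}q^j\tau(b_j)+O(b_{J+2}).$$

Since $b_{J+2}=o(b_{J+1}^{1/3})$, this is the upper bound in (8). The procedure is feasible by Proposition 1. ∎

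### C. Unconstrained motion

Without (3), the sensors may regroup or drift in anticipation of an event. The next result limits what they can gain.

**Theorem 7.** *In the regime (5),*

$$\tfrac34\tau(b)-O(1)\le\mathrm{ADD}^*\le(1+o(1))\,\tau(b). \tag{14}$$

*If in addition $\rho$ is fixed, then*

$$\mathrm{ADD}^*=\tau(b)+q\,\tau\big(\tfrac23\log b\big)+o\big((\log b)^{1/3}\big). \tag{15}$$

*Proof.* The upper bounds follow from Theorem 2. The lower bounds are proved in Appendix D. ∎

### D. Attenuating signals without feedback

**Proposition 8.** *Let $\theta>1$ and $\rho\le1/2$. Suppose that the sensor locations depend only on the seed, with no limit on speed. For small $\alpha$ and all $N$, every stopping time with $\mathrm{PFA}\le\alpha$ has $\mathrm{ADD}\ge c\log(1/\alpha)$.*

*Proof.* The sum $\sum_{o\in\mathcal O}D(|z-o|)$ is bounded uniformly in $z$, and the locations are independent of $O$. Thus $\mathbb EK(s)\le Cs$.

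Take $s=\lfloor\varepsilon\log(1/\alpha)\rfloor$ with $\varepsilon$ small. By Markov's inequality and (10), $L^R$ stays below $\alpha^{-1/2}$ through age $s$ with probability at least $1-C\varepsilon-o(1)$. By a change of measure and (17) below, an alarm during these $s$ slots with $L^R\le\alpha^{-1/2}$ has probability at most $\alpha^{-1/2}s2^s\rho\alpha=o(1)$. Hence $\mathbb P(T\ge t+s)\ge1/2$. ∎

## V. Conclusion

We studied quickest detection of a propagating event by a large periodic network whose mobile sensors are steered by feedback. Under station keeping, the optimal delay follows a cube-root law with an explicit series of iterated-logarithm corrections. Each correction comes from the time spent learning in which direction to send the next, much larger group of sensors. A single steering rule attains all the terms.

The results are asymptotic, and the later terms grow extremely slowly. They rely on the conditional independence assumed in [5], even for sensors that gather at one point. The fixed sensors are used in the achievability proof but not in the lower bounds. We have not determined the exact constant in (14) when $\rho\to0$, or the terms beyond (15) without station keeping. Correlated signals and a continuum of origins are further open directions.

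## Appendix A: Proof of Lemma 3

By (5), all disks that appear below have radius at most $N/2$.

Let $\theta>1/2$. At age $i>m$, the posts within distance $u(i-m)$ of $O$ contribute $\pi\lambda Du^2(i-m)^2+O(i)$ to $\Phi$. At any age $i$, the other posts and the fixed sensors contribute at most $C\sum_{k\le i}iD(k)=O(i)$. Thus $\Phi(s,m)=\kappa(s-m)^3+O(s_0^2)$.

Let $\theta=0$, and write $R_i=vi+\varepsilon_i$. The contribution at age $i>m$ is

$$\pi D\big[\mu(vi+\varepsilon_i)^2+\lambda((u+v)i-um+\varepsilon_i)^2\big]+O(i).$$

The ages $i\le m$ contribute $O(m^3)$. We expand the squares and sum, using (7) and $\varepsilon_i^2\le\xi^2s_0$. The result is

$$\Phi(s,m)=\kappa(s-qm)^3+\Xi(s)+O(\xi^2s_0^2), \tag{16}$$

where

$$\Xi(s)=2\pi D\big(\mu v+\lambda(u+v)\big)\sum_{i\le s}i\varepsilon_i.$$

With $\Xi=0$, equation (16) also covers $\theta>1/2$.

Define $\zeta=-\Xi(\lfloor s_0\rfloor)/(3\kappa s_0^2)$. It has the stated properties, because $\mathbb E\varepsilon_i=1-v$ and $|\varepsilon_i|\le\xi\sqrt{s_0}$. Now $s-qm=s_0+\omega+\zeta$, and

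$$\kappa(s_0+\omega+\zeta)^3=\kappa(s_0+\omega)^3+3\kappa s_0^2\zeta+O(s_0|\omega||\zeta|+s_0\zeta^2),$$

$$\Xi(s)=-3\kappa s_0^2\zeta+O\big(\xi s_0^{3/2}(|\omega|+|\zeta|+m)\big).$$

Adding these gives

$$\Phi(s,m)=h+\kappa\omega(3s_0^2+3s_0\omega+\omega^2)+O\big(\xi s_0^{3/2}|\omega|+\xi^2s_0^2\big).$$

The quadratic factor lies between $\frac34s_0^2$ and $Cs_0^2$, and $\xi s_0^{3/2}=o(s_0^2)$. This proves the first claim. When $|\omega|\le\sqrt{s_0}$, the terms $s_0\omega^2$, $\omega^3$ and $\xi s_0^{3/2}|\omega|$ are all $O(\xi^2s_0^2)$, which proves the second. ∎

## Appendix B: Proofs of Lemmas 4 and 5

We combine the change of measure of [2], [3] with the truncated second moment method, as used for spatial detection in [18]. Under $\mathbb P_\infty$, we adjoin $t$ and $R$ as independent variables. For a given onset and front, $L_o^R(s)$ denotes the likelihood ratio for origin $o$.

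If $|o-o'|\ge2s$, then no observation through age $s$ enters both $L^R_o$ and $L^R_{o'}$. The locations in each slot are determined by the past. So $L^R_oL^R_{o'}$ is a mean-one $\mathbb P_\infty$-martingale through age $s$, under any motion policy. This remains true if each factor is stopped at its own stopping time.

### Proof of Lemma 4

We have $\mathrm{PFA}=\sum_n\mathbb P_\infty(T=n)\mathbb P(t>n)$ and $\mathbb P(t=k)\le\rho2^i\,\mathbb P(t>k+i-1)$. Thus, for every $s$,

$$\sum_k\sum_{i\le s}\mathbb P(t=k)\,\mathbb P_\infty(T=k+i-1)\le s2^s\rho\alpha. \tag{17}$$

Put $h_0=b-2b^{2/3}$ and $H=b-b^{2/3}$. For onset $k$ and age $i\le\bar s$, let

$$Y_{k,i}=\frac1M\sum_oL^R_o(i)\,\mathbf 1\{L^R_o(i)\le e^H\}.$$

Treating distant and nearby pairs of origins separately gives

$$\mathbb E_\infty Y_{k,i}^2\le1+C\bar s^2e^H/M.$$

Let $P_1$ be the probability of an alarm at an age in $[1,\bar s]$ with $L^R\le e^H$. Then

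$$P_1=\sum_k\sum_{i\le\bar s}\mathbb P(t=k)\,\mathbb E_\infty\big[Y_{k,i}\mathbf 1\{T=k+i-1\}\big].$$

The Cauchy–Schwarz inequality, (17) and (4) give

$$P_1^2\le\bar s^22^{\bar s}\big(\rho\alpha+C\bar s^2e^{-b^{2/3}}\big).$$

Since $\alpha\le e^{-\sqrt b}$ and $\bar s=O(b^{1/3})$, we have $P_1=O(1/b)$.

A false alarm has probability at most $\alpha$. By (10), $L^R$ exceeds $e^H$ before age $\nu(h_0)$ with probability at most $e^{-cb^{1/3}}$. Hence $T-t+1\ge\min\{\nu(h_0),\bar s\}$, except with probability $O(1/b)$. The lemma follows. ∎

### Early data do not indicate a direction

Take $h'$ and $m$ as in Lemma 5. Let $\mathcal G$ be generated by $t$, $R$, the seed and the data before $t$. Given $\mathcal G$, the origin is uniform. Let $P_o$ be the law given $\mathcal G$ and $O=o$.

Let $Q_o$ be the law in which the same source is switched off from age $\nu'=\nu(h')$ onward. This is well defined, because $\nu'-1$ is a stopping time. The variable $\nu'$ and the sensor locations through age $\nu'$ have the same joint law under $P_o$ and $Q_o$. The likelihood ratio of $Q_o$ to $\mathbb P_\infty$ through age $m$ is

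$$V_o=L_o^R(\min\{m,\nu'-1\}),$$

where $\nu'$ is computed for origin $o$.

**Lemma 9.** *Let the coefficients $c_o\in[-1,1]$ be $\mathcal G$-measurable, with at most $Cs_0^2$ of them nonzero. Then*

$$\mathbb E_\infty\Big[\,\Big|\sum_oc_o(V_o-1)\Big|\ \Big|\ \mathcal G\Big]\le s_0^2\,\eta,\qquad \eta=Ce^{-c(\log h)^{1/3}}.$$

*Proof.* By splitting the sum, we may assume that $c_o\ge0$. All expectations in this proof are conditional on $\mathcal G$. Put $H=h'+h'^{2/3}$ and $\bar V_o=V_o\mathbf 1\{V_o\le e^H\}$. By (10),

$$\mathbb E_\infty(V_o-\bar V_o)=Q_o(V_o>e^H)\le\varepsilon:=e^{-ch'^{1/3}}.$$

If $|o-o'|\ge2m$, then $\mathbb E_\infty\bar V_o\bar V_{o'}\le1$, so $\mathbb E_\infty(\bar V_o-1)(\bar V_{o'}-1)\le2\varepsilon$. For the other pairs, this expectation is at most $e^H+1$. Therefore

$$\mathbb E_\infty\Big(\sum_oc_o(\bar V_o-1)\Big)^2\le Cs_0^4\Big(\varepsilon+\frac{m^2e^H}{s_0^2}\Big).$$

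Finally, $e^H\le h^{2/3}e^{-\ell(h)^{2/3}}\le Cs_0^2e^{-\ell(h)^{2/3}}$ and $m\le C\log h$. Take square roots, and add the truncation error $Cs_0^2\varepsilon$. ∎

### Proof of Lemma 5

Let $\delta_x(i)$ be the distance of sensor $x$ from its post at age $i$. Put $e=\mathbb E(m-\nu')^+$ and

$$\mathcal B_x=\{o\in\mathcal O:|o-A_x(t)|\le2(1+u)s_0\}.$$

The set $\mathcal B_x$ is $\mathcal G$-measurable. Sensor $x$ collects information by age $2s_0$ only if $O\in\mathcal B_x$. By (12), for all $s\le2s_0$,

$$K(s)\le\Phi(s,m)+Y,$$

where

$$Y=C\sum_{x\in\mathcal M}\Big[(1+\delta_x(m))\mathbf 1\{O\in\mathcal B_x\}+m\mathbf 1\{|A_x(t)-O|\le(1+u)m\}\Big].$$

The last term covers the ages up to $m$. We claim that

$$\mathbb EY\le Cs_0^2(1+e). \tag{18}$$

Since $O$ is independent of $\mathcal G$ and $|\mathcal M|/M$ is constant, the terms without $\delta_x(m)$ contribute $O(s_0^2+\log^3h)$.

Sensors with $\delta_x(1)>m$ have $\delta_x(m)\le(1+u)\delta_x(1)$. This bound is independent of $O$, so they contribute $O(\Delta s_0^2)$. When $m=1$, the same argument applies to every sensor and already proves (18).

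Now consider the sensors with $\delta_x(1)\le m$, for which $\delta_x(m)\le(1+u)m$. Comparing with the displacement at age $\min(m,\nu')$ under each law gives

$$\mathbb E_{P_o}\delta_x(m)\le\mathbb E_{Q_o}\delta_x(m)+2u\,\mathbb E_{P_o}(m-\nu')^+.$$

For each $o$, at most $Cs_0^2$ of these sensors have $o\in\mathcal B_x$. So the last term contributes at most $Cs_0^2e$. By Lemma 9 and (3), the first term contributes

$$\frac1M\sum_x\mathbb E_\infty\Big[\mathbf 1\{\delta_x(1)\le m\}\,\delta_x(m)\sum_{o\in\mathcal B_x}V_o\Big]\le Cs_0^2(\Delta+\eta\log h).$$

Here we used that $t$ and $m$ are independent of the data under $\mathbb P_\infty$. This proves (18).

Suppose that $\xi\le s_0^{1/8}$. If $\nu(h)>2s_0$, then $m^{\uparrow}<\nu(h)$. Otherwise $h\le\Phi(\nu(h),m)+Y$, and Lemma 3 gives

$$m^{\uparrow}-\nu(h)\le C(\xi^2+Y/s_0^2).$$

The event $\xi>s_0^{1/8}$ contributes $O(1)$ in expectation, because $m^{\uparrow}\le2s_0$. Taking expectations and using (18) completes the proof. ∎

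## Appendix C: Proof of Lemma 6

We condition on $(t,O)$, and all bounds are uniform in their values. For laws $P,P'$, an event $G$ and $z>0$, we will use

$$P(dP'/dP>z)\le P(G)+P'(G^c)/z. \tag{19}$$

The *local test* of a hypothesis $(y,k)$ at age $s'$ uses the fixed sensor nearest to $y$, at a distance $r_0\le C$. It declares a signal if the mean square of that sensor's last $\lceil s'/2\rceil$ observations exceeds $1+a(r_0)/2$. Under $\mathbb P_{y,k}$, the front reaches the sensor before these observations, except with probability $Ce^{-cs'}$. By Chernoff's bound, both error probabilities are at most $Ce^{-cs'}$.

### Pulls caused by noise

Consider slot $n$, and write $s=n-t+1$ and $s'=n-k+1$. Call $(y,k)$ *remote* at $n$ if $n<t$ or $|y-O|\ge s+s'$. In that case, every observation that enters $L_{y,k}(n)$ is pure noise. Under $\mathbb P_\infty$, all hypotheses are called remote. Define

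$$F_x(n)=\max_y\frac1{w(|x-y|)}\sum_{k:\,(y,k)\text{ remote at }n}L_{y,k}(n),$$

$$U_x(0)=0,\qquad U_x(n+1)=\big(U_x(n)+2u\mathbf 1\{F_x(n)>B/2\}-u\big)^+.$$

**Lemma 10.** *The following hold given $(t,O,R)$, and also under $\mathbb P_\infty$, uniformly in $x$ and $n$.*

*(i) $\mathbb P(F_x(n)>z)\le Cz^{-1/2}$ for $z\ge1$.*

*(ii) For large $B$, the variable $U_x(n)$ is tame. Its mean tends to zero as $B\to\infty$.*

*Proof.* Let $(y,k)$ be remote, and condition on the data before slot $k$. Then $L_{y,k}(n)$ has mean one. Apply Markov's inequality, and also (19) with the local test, taking $P'$ to be the true law weighted by $L_{y,k}(n)$. This gives

$$\mathbb P(L_{y,k}(n)>z)\le\min\{1/z,\ Ce^{-cs'}(1+1/z)\}.$$

If $F_x(n)>z$, then for some $s'$ a remote hypothesis of age $s'$ has

$$L_{y,k}(n)>\frac{z\,w(|x-y|)}{2s'^2}.$$

Call this an *exceedance of age $s'$*. For $z\ge1$, its conditional probability is at most

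$$\sum_y\min\Big\{\frac{2s'^2}{z\,w(|x-y|)},\ Cs'^2e^{-cs'}\Big\}\le\min\Big\{\frac{Cs'^2}z,\ Ce^{-c\sqrt{s'}}\Big\}. \tag{20}$$

For the second bound, split the sum at $|x-y|=e^{cs'/4}$, and use

$$\sum_{|x-y|>d}\frac1{w(|x-y|)}\le Ce^{-\frac12\sqrt{\log d}}.$$

Summing (20) over $s'$, with a split at $s'=z^{1/6}$, proves (i).

For (ii), choose $B$ so that the sum of (20) over $s'$, at $z=B/2$, is at most $1/4$. If $U_x(n)\ge ui$ with $i\ge1$, then for some $i'\ge i$ there are exceedances in more than half of the $i'$ slots before $n$.

Put $r=\lceil\sqrt{i'}\rceil$. An exceedance of age above $r$ occurs in one of these slots with probability at most $Ci'e^{-c\sqrt r}$. An exceedance of age at most $r$ in a given slot has probability at most $1/4$, given the data up to $r$ slots earlier. Apply the Azuma–Hoeffding inequality to each residue class of slots modulo $r$. It shows that such exceedances fill more than half of the slots with probability at most $Cre^{-c\sqrt{i'}}$. Summing over $i'$ gives

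$$\mathbb P(U_x(n)\ge ui)\le Ce^{-ci^{1/4}},$$

uniformly in large $B$. Together with (i), the same argument gives $\mathbb P(U_x(n)>0)\le CiB^{-1/2}+Ce^{-ci^{1/4}}$ for every $i$. Hence the mean tends to zero as $B\to\infty$. ∎

### Pulls caused by the event

**Lemma 11.** *(i) For all $s\ge1$, $\mathbb P(\log L(s)\le cs)\le Ce^{-cs}$.*

*(ii) Let $s\le\bar s$ and $n=t+s-1$. With probability at least $1-Ce^{-cs}$,*

$$\sum w(|y-O|)\,L_{y,k}(n)\le\tfrac12L(s), \tag{21}$$

*where the sum is over all $(y,k)$ with $y\ne O$ that are not remote at $n$.*

*Proof.* Part (i) is (19) with $P=\mathbb P_{O,t}$, $P'=\mathbb P_\infty$ and the local test.

For (ii), we show that the fixed sensors can distinguish $(O,t)$ from each such $(y,k)$, with both error probabilities at most $Ce^{-c(s+s')}$. By (19), it then follows that

$$L_{y,k}(n)\le e^{-c(s+s')/2}L(s),$$

except with probability $Ce^{-c(s+s')/2}$. For each $s'$, there are $O((s+s')^2)$ such origins, and each has $w(|y-O|)\le C(s+s')^3$. Summing proves (ii) for large $s$, and small $s$ are absorbed in $C$. There are three cases.

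*Case 1: $s'\ge2s$.* Use the local test of $(y,k)$ at age $\lfloor s'/2\rfloor$. It involves only slots before $t$.

*Case 2: $s'<2s$ and $\theta>1/2$.* There is a fixed sensor $z$ with

$$|z-O|\le C,\qquad a(|z-O|)-a(|z-y|)\ge c.$$

If $|y-O|$ is large, take the sensor nearest to $O$. Up to translation by periods, only finitely many pairs $(O,y)$ remain. For each of them, take a sensor that is closer to $O$ than to $y$, and at distance more than one from $y$.

Under $(y,k)$, the variance at $z$ never exceeds $1+a(|z-y|)$. Under $(O,t)$, it equals $1+a(|z-O|)$ during the last $\lceil s/2\rceil$ slots, except with probability $Ce^{-cs}$. A mean-square test therefore suffices.

*Case 3: $s'<2s$ and $\theta=0$.* All distances involved are $O(\bar s)=o(N)$, so the geometry is planar. We first claim that for every $n_0$ there is an $r_1$ with the following property. If $r\ge r_1$ and $r'\ge0$, then the disk of radius $r$ about $O$ and the disk of radius $r'$ about $y$ differ in at least $n_0$ fixed sensors.

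Let $\delta$ be the least distance between origins, and fix two orthogonal directions of irrational slope. One of the four corresponding unit vectors, say $\mathbf e$, has $(O-y)\cdot\mathbf e\ge\delta/2$. If $r\ge r'$, then the cap

$$\{z:|z-O|<r,\ (z-O)\cdot\mathbf e>r-\delta/2\}$$

lies outside the second disk. It contains a rectangle of width $\delta/4$ and length $c\sqrt r$, whose long side has one of the two fixed irrational slopes. By Kronecker's theorem, such a rectangle contains at least $n_0$ points of the periodic set $\mathcal F$ once it is long enough, wherever it is placed. If $r'>r$, use the cap of the second disk in direction $-\mathbf e$. This proves the claim.

Except with probability $Ce^{-cs}$, the true front has $R_{\lceil s/2\rceil}\ge r_1$. Take such a front and any front for $(y,k)$. The two laws of the fixed-sensor data have Bhattacharyya coefficient at most $\beta_0^{n_0s/2}$, where $\beta_0<1$ is the coefficient of $\mathcal N(0,1)$ and $\mathcal N(0,1+\phi)$.

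There are at most $2^{3s}$ pairs of fronts, and the square root is subadditive. So the two mixtures, with the first restricted to such fronts, have coefficient at most $2^{3s}\beta_0^{n_0s/2}$. This is at most $e^{-s}$ for large $n_0$. The likelihood ratio test between these mixtures has the required error probabilities. ∎

### Completion of the proof

Lemma 6(i) follows from Lemma 11(i). We prove (ii) in three steps.

*Step 1: sensors are not far off course at age $m$.* Let $s_*$ be one plus the last age $s\le\bar s$ at which (21) fails, with $s_*=1$ if there is none. This variable is tame. Consider an age in $[s_*,\bar s]$, and recall that $w(|x-O|)\le w(|x-y|)\,w(|y-O|)$. By (21), for every $y\ne O$,

$$(\text{pull of }y\text{ on }x)\le F_x+\tfrac12(\text{pull of }O\text{ on }x).$$

This has two consequences at these ages.

- (a) If the target of $x$ is an origin other than $O$, then $F_x>B/2$. This also holds before the onset.
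- (b) If $L(s)/w(|x-O|)>\max(B,2F_x)$, then the target of $x$ is $O$.

Let $e_x$ be the distance of sensor $x$ from its post when it is on a spoke other than that of $O$, and zero otherwise. If the target is $O$ or the post, then $e_x$ becomes $(e_x-u)^+$. Otherwise it grows by at most $u$. By (a), at age $m$,

$$e_x\le U_x(t+m-1)+2us_*.$$

This is tame by Lemma 10, since $m$ is a function of $R$.

*Step 2: sensors set out on time.* Let $|x-O|\le2(1+u)s_0$, and write $\ell=\ell(h)$. Then $\log w(|x-O|)\le\ell+C\sqrt\ell$. We claim that for every $s$,

$$\mathbb P\Big(s\ge\sigma(h'),\ \ \frac{L(s)}{w(|x-O|)}<e^{c\sqrt s}\Big)\le Ce^{-c\sqrt s}. \tag{22}$$

For $s\ge C_1\ell$, with $C_1$ large, this follows from Lemma 11(i).

For $s<C_1\ell$, we use that $1/L$ is a martingale under $\mathbb P_{O,t}$. After $\sigma(h')$, the process $\log L$ stays above $h'-\frac12\ell^{2/3}$, except with probability $e^{-\ell^{2/3}/2}$. On that event, the logarithm of the ratio in (22) is at least $\frac14\ell^{2/3}$, which exceeds $c\sqrt s$. This proves (22).

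Combine (22), Lemma 10(i), Lemma 11(ii) and (b). For $s\le\bar s$, the probability that $s\ge\sigma(h')$ and the target of $x$ at age $s$ is not $O$ is at most $Ce^{-c\sqrt s}$. The last such age is therefore tame. By the hypothesis on $\sigma(h')$, there is a tame $\gamma_x$ such that the target is $O$ at all ages from $m+\gamma_x$ to $\bar s$.

At every age $i\in[m,\bar s]$, the distance from the sensor to $O$ is thus at most

$$\big(|x-O|+e_x+2u\gamma_x-u(i-m)\big)^+,$$

where $e_x$ is taken at age $m$. Apply (12) and sum over the $O(s_0^2)$ posts considered. By Minkowski's inequality,

$$K(s)\ge\Phi(s,m)-\Gamma s_0^2\qquad\text{for all }s\le2s_0.$$

*Step 3: the threshold is reached.* Since $\Phi(s,m)\le Cs_0^3$, inequalities (9) and (11) give

$$\log L(s)\ge\Phi(s,m)-\Gamma s_0^2\qquad\text{for all }s\le2s_0.$$

By Lemma 3, there is then a tame $\Gamma'$ such that $\sigma(h)\le m^{\uparrow}+\Gamma'$ whenever $\xi\le s_0^{1/8}$ and $\Gamma'\le s_0/2$. The remaining event has probability smaller than any power of $1/s_0$. On it, use $\sigma(h)\le Cs_0^3+\Gamma$ from part (i), together with the Cauchy–Schwarz inequality. Every moment of $(\sigma(h)-m^{\uparrow})^+$ is therefore bounded. ∎

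## Appendix D: Proof of Theorem 7

Put $h=b-2b^{2/3}$ and $s_0=\tau(h)=\tau(b)+O(1)$. By Lemma 4, it suffices to bound $\mathbb E\min\{\nu(h),2s_0\}$ from below.

### Proof of (14)

Mobile sensor $x$ collects at most $\psi_{s,0}(|A_x(t)-O|)$ by age $s$, and $A_x(t)$ is independent of $(O,R)$. Average over $O$, counting origins in place of posts as in Appendix A. Using $\mathbb ER_i=vi+O(1)$ and $\mathbb ER_i^2=v^2i^2+O(i)$, we obtain

$$\mathbb EK(s)\le\kappa s^3+O(s^2),\qquad s\le s_0.$$

Markov's inequality gives $\mathbb P(\nu(h)\le s)\le(s/s_0)^3+O(1/s_0)$. Summing $\mathbb P(\nu(h)>s)$ over $s\le s_0$ gives $\frac34s_0-O(1)$.

### Proof of (15)

Let $\rho$ be fixed. The mean displacement in slot $t$ is at most $u/\rho$, so Lemma 5 applies with $m=1$. At level $h$, it gives

$$\mathbb E\big(s_0+\zeta-\min\{\nu(h),2s_0\}\big)^+\le C. \tag{23}$$

Let $h'=\ell(h)-2\ell(h)^{2/3}$. Fix $\varepsilon\in(0,1)$ and set $m=\lfloor(1-\varepsilon)\tau(h')\rfloor$. The bound (23) at level $h'$, together with the bound on $|\zeta|$ in Lemma 3, shows that

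$$\mathbb P(\nu(h')\le m)\to0. \tag{24}$$

The event $G=\{t\le m,\ \xi\le s_0^{1/8}\}$ is $\mathcal G$-measurable, and its probability tends to one. On $G$, the location $x'$ of sensor $x$ at age $m$ is within $2um$ of its post. Define

$$Y(s)=\sum_{x\in\mathcal M}\big[\psi_{s,m}(|x'-O|)-\psi_{s,m}(|x-O|)\big].$$

On $G$, for $s\le2s_0$,

$$K(s)\le\Phi(s,m)+Y(s)+O(m^3),\qquad |Y(s)|\le Cms_0^2.$$

Each summand of $\psi_{s,m}$ is a mixture of indicators of disks of radius $O(s_0)$, with total weight at most $D$. Counting posts in annuli gives $|Y(s+1)-Y(s)|\le Cms_0$.

Put $s_1=\lfloor s_0+\zeta\rfloor$ and $Z=Y(s_1)/(3\kappa s_0^2)$, so that $|Z|\le Cm$ on $G$. Consider

$$s=\lfloor s_0+\zeta+qm-Z-C_2\xi^2\rfloor.$$

Then $|s-s_1|=O(s_0^{1/4})$, so $Y(s)=Y(s_1)+o(s_0^2)$. For a large constant $C_2$, the second part of Lemma 3 gives $K(s)<h$, and hence $\nu(h)>s$. We use this bound on $G$, and (23) on its complement:

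$$\mathbb E\min\{\nu(h),2s_0\}\ge s_0+qm\,\mathbb P(G)-\mathbb E[Z\mathbf 1_G]-C. \tag{25}$$

It remains to show that $\mathbb E[Z\mathbf 1_G]\le o(m)$. By (24), replacing $P_o$ by $Q_o$ changes this expectation by $o(m)$. By (12), rounding each $x'$ to the nearest point $z$ of $\mathcal O$ changes $Z$ by $O(1)$.

For each $x$, there are $O(m^2)$ possible values of $z$. For each of them, the coefficients

$$c_o=\psi_{s_1,m}(|z-o|)-\psi_{s_1,m}(|x-o|)$$

are $\mathcal G$-measurable and bounded by $Cm$, and $O(s_0^2)$ of them are nonzero. Moreover $\sum_oc_o=O(s_0^2)$, since two disks of equal radius $O(s_0)$ contain the same number of origins up to $O(s_0)$.

Apply Lemma 9 to every possible $z$, and add the resulting bounds. For the value of $z$ that the policy selects, we obtain on $G$

$$\mathbb E_\infty\Big[\sum_oc_oV_o\ \Big|\ \mathcal G\Big]\le Cs_0^2(1+m^3\eta)\le Cs_0^2.$$

Summing over $x$ and dividing by $3\kappa s_0^2M$ gives $\mathbb E[Z\mathbf 1_G]\le C+o(m)$. Substitute this in (25) and let $\varepsilon\downarrow0$. Since $\tau(h')=\tau(b_1)+O(1)$, the lower bound in (15) follows. ∎
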